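\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{A Multigrid Method with Memory for Ground States of Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel correction method solves a small eigenvalue problem in a coarse finite element space augmented by the latest correction. Its theory requires the coarse mesh to be sufficiently fine. We show that the coarse space can be dropped if the earlier corrections are kept. We treat ground states for defocusing nonlinearities of at most cubic growth, and solve the small problems by energy minimization. With a sign safeguard, the scheme converges from any initial mesh and function. Suppose that the linear solver contracts by $\gamma$, that the best approximation error falls asymptotically by a factor $\theta$ per level, and that $\gamma\theta<1$. Then the energy-norm error is asymptotically at most $\sqrt{(1-\gamma^2)/(1-\gamma^2\theta^2)}$ times the best approximation error. This is the sharp worst-case constant of full multigrid for the linear boundary value problem. It involves neither the nonlinearity nor the spectral gap. With a second stored function per level and accurate linear solves, the $L^2$ and eigenvalue estimates of the original method also hold without a coarse mesh condition. On regularly refined meshes, the stored functions do not increase the order of work or storage.
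\end{abstract}

\section{Introduction}
Ground states of quantum models, such as the Gross--Pitaevskii equation, solve nonlinear eigenvalue problems \cite{CCM,HP}. One would like to compute them at the cost of a linear boundary value problem. For the latter, full multigrid \cite{Hackbusch} reaches discretization accuracy under the single condition $\gamma\theta<1$. Here $\gamma$ is the contraction number of the solver on each level, and $\theta$ is the ratio of consecutive discretization errors.

Xie \cite{Xie} approached this goal through the multilevel correction method of Lin and Xie \cite{LinXie}. On each new level, one linear boundary value problem gives a function $\widetilde u_{k+1}$. The nonlinear problem is then solved in $V_H+\spn\{\widetilde u_{k+1}\}$, where $V_H$ is a fixed coarse space. The error analysis sums a geometric series whose ratio is proportional to the duality quantity $\eta_a(V_H)$. Hence $H$ must lie below a threshold which depends on the nonlinearity and on the eigenpair.

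Later analyses keep a condition of this kind; see \cite{XieXie} for Bose--Einstein condensates, and \cite{DWXZ} for a sharper dependence on $H$ in the linear case. The closest result to ours is that of Jia, Xie, Xie and Xu \cite{JXXX}. They allow inexact linear solves and obtain the contraction number $\gamma+\mathcal O(\eta_a(V_H))$ for one correction. The Newton multigrid method of Xu, Xie and Yue \cite{XXY} has no augmented space. However, it solves a saddle point problem depending on the iterate in each full finite element space, and its optimal error estimate needs an accurate start.

All the functions $\widetilde u_2,\dots,\widetilde u_k$ are discarded in \cite{Xie}. We ask whether they can do the job of $V_H$. Thus we solve the small problems in
\[
W_{k+1}=W_k+\spn\{\widetilde u_{k+1}\},
\]
where $W_1$ may be one-dimensional. These spaces need not approximate general functions, so $\eta_a(W_k)$ is of no use. Nevertheless the answer is yes for ground states under Assumption A below. We prove the following.
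\begin{enumerate}
\item With a sign safeguard, the scheme converges to the ground state from any start and for any $\gamma<1$ (Theorem \ref{T_conv}).
\item If $\gamma\theta<1$, it has the optimal order in the energy norm, with the same asymptotic worst-case constant as linear full multigrid (Theorem \ref{T_main}). Threshold and constant are sharp over the class of solvers with contraction number $\gamma$. Over the same class, a fixed $V_H$ cannot even guarantee convergence for all potentials (Section \ref{S_sharp}).
\item Once the energy is near its minimum, $m$ levels of memory replace $\eta_a(V_H)$ by an explicit number $\overline\eta_m$ (Theorem \ref{T_quant}). In three dimensions, $\overline\eta_m$ has the order of the smallest $\eta_a$ of any $m$-dimensional space. In two dimensions this holds up to a logarithm.
\item With two stored functions per level and the linear solver accuracy of \cite{Xie}, the supercloseness, $L^2$ and eigenvalue estimates of \cite{Xie} hold with no coarse mesh condition (Section \ref{S_two}).
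\item On regularly refined meshes, each nonlinear iteration has linear cost. For the result in item 2, one Newton step per level eventually suffices (Section \ref{S_work}).
\end{enumerate}

Several ingredients come from elsewhere. Enlarging a search space by preconditioned residuals is Davidson's idea \cite{Davidson}; see also \cite{Voss}. Our scheme is a Davidson iteration which refines the mesh at every step. Superlinear convergence of Krylov methods for a fixed compact perturbation of the identity is classical \cite{Winther,Moret}. Limit spaces of nested sequences, and the weak convergence of normalized Galerkin errors, are tools of adaptive finite element theory \cite{GMZ,FFP}. Bespalov, Haberl and Praetorius \cite{BHP} used them to remove a fine initial mesh assumption. We apply them to the spaces spanned by the iterates. The convexity arguments of Section \ref{S_fem} follow \cite{CCM}, and positivity selects the ground state as in \cite{HP}.

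Section \ref{S_fem} contains the setting and a stability lemma. Section \ref{S_step} defines the correction step, and Sections \ref{S_mg} and \ref{S_two} analyze the multigrid schemes. Sharpness and work are treated in Sections \ref{S_sharp} and \ref{S_work}. The last section records the limits of the results.

\section{Finite element method for the ground state problem}\label{S_fem}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope. Let $\mathcal A$ be a bounded, measurable, symmetric and uniformly positive definite matrix field. We consider
\begin{equation}\label{problem}
-\nabla\cdot(\mathcal A\nabla u)+f(x,u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \|u\|_0=1,
\end{equation}
where $\|\cdot\|_0$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. The following is assumed throughout.

\medskip
\noindent{\bf Assumption A}: The function $f(x,s)$ is measurable in $x$, and odd and $C^1$ in $s$. The quotient $f(x,s)/s$ is nondecreasing for $s>0$, and
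\[
|f_s(x,0)|\le C,\qquad |f_s(x,s)-f_s(x,t)|\le C(1+|s|+|t|)|s-t|.
\]

This covers $f=U(x)s+\zeta s^3$ for all $U\in L^\infty(\Omega)$ and $\zeta\ge0$. We suppress $x$ from now on. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$, $\approx$ depend only on $\Omega$, $\mathcal A$ and $f$. The symbols $\mathcal O$ and $o$ refer to a fixed run of an algorithm as the level tends to infinity.

Set $V=H_0^1(\Omega)$, $a(v,w)=(\mathcal A\nabla v,\nabla w)$, $\|v\|_a^2=a(v,v)$ and $S=\{v\in V:\|v\|_0=1\}$. The symbols $\perp$ and $\ominus$, distances, and the projection $P_X$ onto a closed subspace $X$ all refer to $a$. Since $V\subset L^6(\Omega)$,
\begin{equation}\label{holder}
|(cv,w)|\lesssim\|c\|_{L^3}\|v\|_0\|w\|_a,
\end{equation}
and $v\mapsto f_s(v)$ is Lipschitz from bounded subsets of $V$ to $L^3(\Omega)$. With $F(s)=\int_0^sf(t)\,dt$, define
\[
E(v)=\tfrac12a(v,v)+\int_\Omega F(v)\,dx,\qquad \Lambda(v)=a(v,v)+(f(v),v).
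\]
The fixed-point map $G:V\to V$ is given by
\begin{equation}\label{defG}
a(Gv,w)=\Lambda(v)(v,w)-(f(v),w),\qquad\forall w\in V.
\end{equation}
It is odd, and both $\Lambda$ and $G$ are Lipschitz on bounded sets.

We call $v\in S\cap X$ an \emph{eigenfunction in $X$} if $v=P_XGv$. This is the Galerkin form of (\ref{problem}) in $X$, with eigenvalue $\Lambda(v)$. We have $F(s)\ge-Cs^2$, and $\int_\Omega F(v)\,dx$ is weakly sequentially continuous on $V$. Hence $E$ has a minimizer on $S\cap X$ whenever $X\neq\{0\}$, and every minimizer is an eigenfunction in $X$. The next lemma is essentially known \cite{CCM}.

\begin{lemma}\label{L_ground}
There is exactly one nonnegative eigenfunction $u$ in $V$, and $\pm u$ are the only minimizers of $E$ on $S$. With $\lambda=\Lambda(u)$,
\begin{align}
a(w,w)+((f_s(u)-\lambda)w,w)+(u,w)^2&\gtrsim\|w\|_a^2,&& w\in V,\label{coercive}\\
E(v)-E(u)&\gtrsim\|v-u\|_a^2,&& v\in S,\ (v,u)\ge0.\label{growth}
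\end{align}
\end{lemma}
\begin{proof}
Since $E(|v|)=E(v)$, a nonnegative eigenfunction exists. Let $u$ be any such function. Put $q=f(u)/u$, with $q=f_s(0)$ where $u=0$. As $q\ge-C$, the bound for subsolutions \cite[Theorem 8.15]{GT} shows that $u$, and hence $q$, is bounded. The lowest eigenvalue of $-\nabla\cdot\mathcal A\nabla+q$ is simple and has a positive eigenfunction \cite[Theorem 8.38]{GT}. That eigenfunction must be $u$. Thus $Q(w)=a(w,w)+((q-\lambda)w,w)$ satisfies
\[
Q(w)\gtrsim\|w\|_0^2-(u,w)^2,\qquad Q(w)\ge\|w\|_a^2-C\|w\|_0^2 .
\]
The monotonicity in Assumption A gives $f_s(u)\ge q$, and (\ref{coercive}) follows. It also gives $F(v)-F(u)\ge q(v^2-u^2)/2$. Therefore $2(E(v)-E(u))\ge Q(v)=Q(v-u)$ on $S$. If $(v,u)\ge0$, then $Q(v)\gtrsim1-(v,u)^2\ge\|v-u\|_0^2/2$. Together with the second bound on $Q$, this proves (\ref{growth}), which implies both uniqueness statements.
\end{proof}

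For $0<r\le1$ let $B=\{v\in S:\|v-u\|_a\le r\}$. The following estimate is uniform over all subspaces, whatever their approximation properties.

\begin{lemma}\label{L_stab}
If $r$ is small enough, the following holds. Let $X\subset V$ be a closed subspace, $v\in B\cap X$, $\bar v\in B$, and $z=(\bar v-P_XG\bar v)-(v-P_XGv)$. Then
\[
\|\bar v-v\|_0+|\Lambda(\bar v)-\Lambda(v)|+\|G\bar v-Gv\|_a\lesssim\|z\|_0 .
\]
\end{lemma}
\begin{proof}
Put $e=\bar v-v$, $\nu=\Lambda(\bar v)-\Lambda(v)$ and $t=P_X(G\bar v-Gv)$, so that $e=t+z$. With $c=\int_0^1f_s(v+\tau e)\,d\tau-\Lambda(\bar v)$,
\begin{equation}\label{diffG}
a(G\bar v-Gv,w)=\nu(v,w)-(ce,w),\qquad\forall w\in V.
\end{equation}
By (\ref{holder}), $\|G\bar v-Gv\|_a\lesssim|\nu|+\|e\|_0$. The choice $w=v\in X$ gives $|\nu|+\|e\|_0\lesssim\|t\|_a+\|z\|_0$. It remains to bound $t$.

Since $\|c-(f_s(u)-\lambda)\|_{L^3}+\|v-u\|_0\lesssim r$, (\ref{coercive}) implies for small $r$
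\begin{equation}\label{coercive2}
a(w,w)+(cw,w)+(v,w)^2\gtrsim\|w\|_a^2,\qquad\forall w\in V.
\end{equation}
The normalization gives $(v,e)=-\|e\|_0^2/2$, and so $|(v,t)|\lesssim r\|t\|_a+\|z\|_0$. Taking $w=t$ in (\ref{diffG}) and (\ref{coercive2}), we find
\[
\|t\|_a^2\lesssim\nu(v,t)-(cz,t)+(v,t)^2\lesssim(\|t\|_a+\|z\|_0)(r\|t\|_a+\|z\|_0).
\]
For small $r$ this yields $\|t\|_a\lesssim\|z\|_0$.
\end{proof}

\begin{corollary}\label{C_sub}
Let $r$ be small enough, and let $u_X\in B$ be an eigenfunction in $X$. If $u_Y\in B$ is an eigenfunction in a closed subspace $Y\subset X$, then
\begin{multline}\label{galerkin}
\|u_X-u_Y\|_0+|\Lambda(u_X)-\Lambda(u_Y)|+\|Gu_X-Gu_Y\|_a\\
+\|P_Yu_X-u_Y\|_a\lesssim\|u_X-P_Yu_X\|_0,
\end{multline}
and in particular
\begin{equation}\label{cea}
\|u_X-u_Y\|_a\lesssim\|u_X-P_Yu_X\|_a .
\end{equation}
For every $v\in B\cap X$,
\begin{align}
\|Gu_X-Gv\|_a&\lesssim\|P_XGv-v\|_0,\label{res0}\\
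\|u_X-v\|_a&\approx\|P_XGv-v\|_a,\label{res1}\\
E(v)-E(u_X)&\approx\|u_X-v\|_a^2.\label{energy}
\end{align}
\end{corollary}
\begin{proof}
For (\ref{galerkin}), apply Lemma \ref{L_stab} in $Y$. Note that $P_YGu_X=P_Yu_X$, so that $P_Yu_X-u_Y=P_Y(Gu_X-Gu_Y)$. For (\ref{res0}), apply it in $X$. The identity $u_X-v=(P_XGv-v)+P_X(Gu_X-Gv)$, together with (\ref{res0}) and the Lipschitz continuity of $G$, gives (\ref{res1}).

Finally, expand $E-\Lambda(u_X)\|\cdot\|_0^2/2$ at $u_X$ in the direction $e=v-u_X\in X$. The first derivative vanishes. Hence $2(E(v)-E(u_X))=a(e,e)+(ce,e)$ with $\|c-(f_s(u)-\lambda)\|_{L^3}\lesssim r$. Now use (\ref{coercive2}) and $(v,e)^2=\|e\|_0^4/4\lesssim r^2\|e\|_a^2$.
\end{proof}

We fix such an $r$. By (\ref{growth}), there is $\varepsilon_*>0$ such that $v\in B$ whenever $v\in S$, $(v,u)\ge0$ and $E(v)\le E(u)+\varepsilon_*$. In the analysis, all minimizers are given the sign for which $(v,u)\ge0$. This does not affect the spaces built below.

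Let $\{0\}\ne V_1\subset V_2\subset\cdots\subset V$ be Lagrange spaces of a fixed degree on nested, uniformly shape-regular simplicial meshes of size $h_k\to0$. Let $I_k$ be the nodal interpolation operator, $P_k=P_{V_k}$, and $\bar u_k$ a minimizer of $E$ on $S\cap V_k$. Define
\[
\delta_k=\|u-P_ku\|_a,\qquad \eta_a(Y)=\sup_{0\ne w\perp Y}\frac{\|w\|_0}{\|w\|_a}.
\]
The second number is the usual Aubin--Nitsche quantity. We have $\eta_a(V_k)\to0$ and $\|u-P_ku\|_0\le\eta_a(V_k)\delta_k$. Since $E(\bar u_k)\to E(u)$, (\ref{galerkin}) gives
\begin{equation}\label{direct}
\|u-\bar u_k\|_a=(1+o(1))\delta_k .
\end{equation}

\section{One correction step with memory}\label{S_step}
Fix $\gamma\in[0,1)$. For $v\in S\cap V_k$, the function $\widehat v=P_{k+1}Gv$ solves the linear boundary value problem
\[
a(\widehat v,w)=\Lambda(v)(v,w)-(f(v),w),\qquad\forall w\in V_{k+1}.
\]
A \emph{correction of $v$} is any $\widetilde v\in V_{k+1}$ with
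\begin{equation}\label{solver}
\|\widehat v-\widetilde v\|_a\le\gamma\|\widehat v-v\|_a .
\end{equation}
As in \cite{JXXX}, one may take the result of a multigrid cycle started at $v$. The operator does not involve $f$, and so neither does the contraction number of the cycle.

Suppose that a subspace $W_k\subset V_k$ and a minimizer $u_k$ of $E$ on $S\cap W_k$ are given. We write $\lambda_k=\Lambda(u_k)$ and $v^\pm=\max\{\pm v,0\}$.

\begin{algorithm}\label{A_step}
One Correction Step with Memory
\begin{enumerate}
\item Compute a correction $\widetilde u_{k+1}$ of $u_k$, and set $W_{k+1}=W_k+\spn\{\widetilde u_{k+1}\}$.
\item If $\min\{\|u_k^+\|_0,\|u_k^-\|_0\}>\|\widetilde u_{k+1}-u_k\|_a$, enlarge $W_{k+1}$ by the function $w_k=I_k|u_k|/\|I_k|u_k|\|_0$ and by a correction of $w_k$.
\item Find a minimizer $u_{k+1}$ of $E$ on $S\cap W_{k+1}$, and set $\lambda_{k+1}=\Lambda(u_{k+1})$.
\end{enumerate}
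We denote this by $(W_{k+1},u_{k+1})={\it Correction}(W_k,u_k,V_{k+1})$.
\end{algorithm}

Step 2 serves only to exclude convergence to an excited state. All results of this section and the next remain valid, with the same proofs, if further functions of $V_{k+1}$ are added to $W_{k+1}$. We use the notation
\[
\widehat u_{k+1}=P_{k+1}Gu_k,\quad z_k=\widehat u_{k+1}-u_k,\quad p_k=u-P_{W_k}u,\quad \pi_k=\|p_k\|_a .
\]
Note that $z_k\perp W_k$ and $\delta_k\le\pi_k\le\|u-u_k\|_a$.

\begin{theorem}\label{T_step}
If $u_k\in B$, then
\begin{gather}
\|u-u_k\|_0+|\lambda-\lambda_k|+\|P_{W_k}u-u_k\|_a+\|P_{k+1}u-\widehat u_{k+1}\|_a\lesssim\|p_k\|_0,\label{step1}\\
\big|\,\|z_k\|_a-(\pi_k^2-\delta_{k+1}^2)^{1/2}\big|\lesssim\|p_k\|_0,\label{step2}\\
\pi_{k+1}^2\le\delta_{k+1}^2+\big(\gamma(\pi_k^2-\delta_{k+1}^2)^{1/2}+C\|p_k\|_0\big)^2.\label{step3}
\end{gather}
\end{theorem}
\begin{proof}
Since $P_{k+1}u-\widehat u_{k+1}=P_{k+1}(Gu-Gu_k)$, (\ref{step1}) follows from (\ref{galerkin}) with $X=V$ and $Y=W_k$. Then (\ref{step2}) follows from $\|P_{k+1}u-P_{W_k}u\|_a^2=\pi_k^2-\delta_{k+1}^2$. Finally,
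\[
\pi_{k+1}^2\le\|u-\widetilde u_{k+1}\|_a^2=\delta_{k+1}^2+\|P_{k+1}u-\widetilde u_{k+1}\|_a^2,
\]
and the last norm is at most $\|P_{k+1}u-\widehat u_{k+1}\|_a+\gamma\|z_k\|_a$.
\end{proof}

\section{Multigrid scheme without a coarse space}\label{S_mg}
\begin{algorithm}\label{A_mg}
Eigenvalue Multigrid Scheme with Memory
\begin{enumerate}
\item Choose any subspace $\{0\}\neq W_1\subset V_1$ and a minimizer $u_1$ of $E$ on $S\cap W_1$.
\item For $k=1,2,\dots$, set $(W_{k+1},u_{k+1})={\it Correction}(W_k,u_k,V_{k+1})$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T_conv}
For every $\gamma<1$ and every $W_1$, we have $u_k\to u$ in $V$ and $\lambda_k\to\lambda$.
\end{theorem}
\begin{proof}
Let $W$ be the closure of $\bigcup_kW_k$. Then $E(u_k)$ decreases to the minimum of $E$ on $S\cap W$. Any subsequence of $(u_k)$ has a further subsequence converging weakly to some $u_*$, and $u_*$ is a minimizer on $S\cap W$. Since $E(u_k)\to E(u_*)$, the norms converge, so the convergence is strong. We work along this subsequence and show that $u_*=u$.

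We need the following observation. Suppose that $v_k\in S\cap V_k$ converge to a minimizer $v$ on $S\cap W$, and that each $v_k$ has a correction in $W$. Then $Gv=v$. Indeed, $P_{k+1}Gv_k\to Gv$, so (\ref{solver}) gives $\operatorname{dist}(Gv,W)\le\gamma\|Gv-v\|_a$. But this distance equals $\|Gv-v\|_a$, because $v=P_WGv$.

In particular $Gu_*=u_*$, and $\|\widetilde u_{k+1}-u_k\|_a\le2\|z_k\|_a\to0$. If $u_*$ has one sign, then $u_*=u$ by Lemma \ref{L_ground}. Suppose that it changes sign. Then Step 2 of Algorithm \ref{A_step} is active for all large $k$ of the subsequence.

We claim that $w_k\to|u_*|$ in $V$. Let $Z_k$ be the union of the closed cells on which $u_k$ has a zero. Outside $Z_k$ we have $I_k|u_k|=|u_k|$. On such a cell $K$, scaling gives $\|u_k\|_{L^\infty(K)}\le Ch_K^{1-d/2}\|\nabla u_k\|_{0,K}$, where $C$ depends on the degree and the shape regularity. Hence
\[
\|u_k\|_{0,Z_k}\le Ch_k\|\nabla u_k\|_0,\qquad \|\nabla I_k|u_k|\|_{0,Z_k}\le C\|\nabla u_k\|_{0,Z_k}.
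\]
The first bound gives $\|u_*\|_{0,Z_k}\to0$. So the measure of $Z_k\cap\{|u_*|>\epsilon\}$ tends to zero for each $\epsilon>0$. As $\nabla u_*=0$ almost everywhere on $\{u_*=0\}$, we obtain $\|\nabla u_*\|_{0,Z_k}\to0$, and then $\|\nabla u_k\|_{0,Z_k}\to0$. By the second bound, $\|I_k|u_k|-|u_k|\|_a\to0$. The map $v\mapsto|v|$ is continuous on $V$, so the claim follows.

Thus $|u_*|$ lies in $W$ and is also a minimizer on $S\cap W$. By the observation, it is an eigenfunction in $V$, so $|u_*|=u$. Then $E(u_*)=E(u)$ forces $u_*=\pm u$, a contradiction.
\end{proof}

From now on, $k_0$ denotes any level with $E(u_{k_0})\le E(u)+\varepsilon_*$. Since $E(\bar u_k)\le E(u_k)\le E(u_{k_0})$, we have $u_k,\bar u_k\in B$ for all $k\ge k_0$.

\begin{remark}\label{R_omit}
Step 2 of Algorithm \ref{A_step} may be omitted on levels $k\ge k_0$. The limit $u_*$ above is then an eigenfunction in $V$ lying in $B$, and (\ref{galerkin}) with $X=Y=V$ gives $u_*=u$.
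\end{remark}

\begin{theorem}\label{T_main}
Let $\theta>1$ and $\gamma\theta<1$. For every $W_1$, Algorithm \ref{A_mg} has the following properties.
\begin{enumerate}
\item[(i)] If $\delta_k=\mathcal O(\theta^{-k})$, then $\|u-u_n\|_a=\mathcal O(\theta^{-n})$, $E(u_n)-E(u)=\mathcal O(\theta^{-2n})$ and $|\lambda-\lambda_n|+\|u-u_n\|_0=o(\theta^{-n})$.
\item[(ii)] If $\delta_k>0$ and $\limsup\delta_k/\delta_{k+1}\le\theta$, then
\begin{equation}\label{main}
\limsup_{n\to\infty}\frac{\|u-u_n\|_a}{\delta_n}\le\Big(\frac{1-\gamma^2}{1-\gamma^2\theta^2}\Big)^{1/2}.
\end{equation}
\end{enumerate}
Moreover, for any $\gamma<1$, if $\delta_k>0$ and $\liminf\delta_k/\delta_{k+1}>1$, then Step 2 of Algorithm \ref{A_step} is active on only finitely many levels.
\end{theorem}
\begin{proof}
By Theorem \ref{T_conv} we have $u\in W$, and hence $p_k\in W\ominus W_k$. Any bounded sequence $y_k\in W\ominus W_k$ tends weakly to zero, since its weak accumulation points lie in $W$ and are orthogonal to every $W_j$. By Rellich's theorem, $\|y_k\|_0\to0$. Applying this to $p_k/\pi_k$, where $\pi_k\neq0$, we obtain
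\begin{equation}\label{key}
\|p_k\|_0=o(1)\,\pi_k .
\end{equation}
Now (\ref{step1}) and (\ref{step3}) give $\|u-u_k\|_a=(1+o(1))\pi_k$ and
\begin{equation}\label{recursion}
\pi_{k+1}^2\le(1-\gamma^2)\delta_{k+1}^2+(\gamma^2+o(1))\pi_k^2 .
\end{equation}
In case (i), $x_k=\theta^{2k}\pi_k^2$ satisfies $x_{k+1}\le\mathcal O(1)+(\gamma^2\theta^2+o(1))x_k$, so it is bounded. The other two bounds follow from (\ref{energy}), (\ref{step1}) and (\ref{key}). In case (ii), $x_k=\pi_k^2/\delta_k^2$ satisfies $x_{k+1}\le1-\gamma^2+(\gamma^2\theta^2+o(1))x_k$, which gives (\ref{main}).

For the last assertion, there is $\sigma<1$ with $\delta_{k+1}\le\sigma\delta_k\le\sigma\pi_k$ for large $k$. By (\ref{step2}) and (\ref{key}),
\[
\|\widetilde u_{k+1}-u_k\|_a\ge(1-\gamma)\|z_k\|_a\ge(1-\gamma)\big(\sqrt{1-\sigma^2}-o(1)\big)\pi_k .
\]
On the other hand, $u\ge0$ gives $\|u_k^-\|_0\le\|u-u_k\|_0=o(\pi_k)$.
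\end{proof}

\begin{remark}
Suppose the right-hand side $\lambda u-f(u)$ were known, and full multigrid with contraction number $\gamma$ were applied to the resulting linear problem. Its errors would obey (\ref{recursion}) without the $o(1)$ term. So (\ref{main}) is the worst-case bound for that linear problem. For $\theta=2$ and $\gamma=0.2$, the constant is below $1.07$.
\end{remark}

We next quantify the compactness argument. Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $-\nabla\cdot\mathcal A\nabla$, and set
\[
\overline\eta_m=\Big(\frac1m\sum_{j=1}^m\frac1{\mu_j}\Big)^{1/2},\qquad
\varepsilon_k=\max\{\|w\|_0:w\in W_{k+1}\ominus W_k,\ \|w\|_a\le1\}.
\]
Since $\mu_j\approx j^{2/d}$, we have $\overline\eta_m\approx m^{-1/3}$ for $d=3$ and $\overline\eta_m\approx(\log(m+1)/m)^{1/2}$ for $d=2$. For comparison, the min-max principle gives $\eta_a(Y)\ge\mu_{m+1}^{-1/2}\approx m^{-1/d}$ for every $m$-dimensional space $Y$.

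Ky Fan's principle \cite{Fan} states that $\sum_{j=1}^m\|y_j\|_0^2\le\sum_{j=1}^m\mu_j^{-1}$ for $a$-orthonormal $y_j$. The spaces $W_{k+1}\ominus W_k$ are mutually orthogonal. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{fan}
\frac1m\sum_{k=l}^{l+m-1}\varepsilon_k\le\overline\eta_m,\qquad l,m\ge1 .
\end{equation}
Below, a factor with exponent $m=0$ is read as $1$.

\begin{theorem}\label{T_quant}
Let $0<\sigma<1$, and suppose that $\delta_k\le\Delta_k$ and $\Delta_{k+1}\le\sigma\Delta_k$ for $k\ge k_0$. Then for $n\ge k_0$,
\begin{equation}\label{quant}
\|u-u_n\|_a\le C\rho_{n-k_0}\|u-u_{k_0}\|_a+C\sum_{m=0}^{n-k_0}\rho_m\Delta_{n-m},\qquad\rho_m=(\gamma+C\overline\eta_m)^m .
\end{equation}
The constant $C$ depends only on $\Omega$, $\mathcal A$, $f$, $\gamma$ and $\sigma$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\gamma$ and $\sigma$. Let $k\ge k_0$ and $\mathcal E_k=E(u_k)-E(u)$. By (\ref{cea}) and (\ref{energy}), $\mathcal E_k\approx\|u-u_k\|_a^2\approx\pi_k^2$. Since $\widetilde u_{k+1}-u_k\in W_{k+1}$, (\ref{solver}) gives
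\[
(1-\gamma)\|z_k\|_a\le\|P_{W_{k+1}}z_k\|_a=\|P_{W_{k+1}}Gu_k-u_k\|_a .
\]
Apply (\ref{res1}) in $V_{k+1}$ on the left and in $W_{k+1}$ on the right. This gives $\|\bar u_{k+1}-u_k\|_a\lesssim\|u_{k+1}-u_k\|_a$. With $\|u-\bar u_{k+1}\|_a\lesssim\delta_{k+1}$ and (\ref{energy}) in $W_{k+1}$, we obtain
\[
\mathcal E_k\le C_0(\mathcal E_k-\mathcal E_{k+1}+\Delta_{k+1}^2)
\]
for some $C_0>1$. Equivalently, $\mathcal E_{k+1}\le(1-C_0^{-1})\mathcal E_k+\Delta_{k+1}^2$. Fix $\kappa<1$ larger than both $\sigma$ and $(1-C_0^{-1})^{1/2}$. Then $t_k=\pi_k+\Delta_k$ satisfies $t_{k+j}\lesssim\kappa^jt_k$ for all $j\ge0$.

Since $p_j\to0$, we can write $p_k=\sum_{j\ge k}(p_j-p_{j+1})$. The $j$-th term lies in $W_{j+1}\ominus W_j$ and has energy norm at most $\pi_j$. Therefore
\[
\|p_k\|_0\lesssim\xi_kt_k,\qquad\text{where }\ \xi_k=\sum_{j\ge0}\kappa^j\varepsilon_{k+j}.
\]
Inserting this in (\ref{step3}) yields $t_{k+1}\le(\gamma+C\xi_k)t_k+2\Delta_{k+1}$. By (\ref{fan}), the mean of any $m$ consecutive $\xi_k$ is at most $\overline\eta_m/(1-\kappa)$. By the inequality of arithmetic and geometric means, a product of $m$ consecutive factors $\gamma+C\xi_k$ is thus at most $\rho_m$, with a larger $C$. Iterating the recursion proves (\ref{quant}).
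\end{proof}

\section{Multigrid scheme with two stored functions per level}\label{S_two}
In \cite{Xie}, the linear problems are solved to accuracy of order $\eta_a(V_k)\delta_k$. For small $H$, the result then agrees with the direct finite element solution to that order. To prove this without $V_H$, we also store an approximate solution of the same linear problem on the old level. Fix positive numbers $\tau_k\ge\eta_a(V_k)\delta_k$.

\begin{algorithm}\label{A_two}
Run Algorithm \ref{A_mg} with the following change in Step 1 of Algorithm \ref{A_step}. Compute a correction $\widetilde u_{k+1}$ of $u_k$ and a function $\check u_k\in V_k$ such that
\[
\|P_{k+1}Gu_k-\widetilde u_{k+1}\|_a\le\tau_k,\qquad\|P_kGu_k-\check u_k\|_a\le\tau_k,
\]
and set $W_{k+1}=W_k+\spn\{\check u_k,\widetilde u_{k+1}\}$.
\end{algorithm}

\begin{theorem}\label{T_two}
For $n>k_0$, Algorithm \ref{A_two} satisfies
\begin{equation}\label{two}
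\|\bar u_n-u_n\|_a\le(C\overline\eta_{n-k_0})^{n-k_0}\|\bar u_{k_0}-u_{k_0}\|_a+C\sum_{m=0}^{n-k_0-1}(C\overline\eta_m)^m\tau_{n-1-m}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k\ge k_0$, $x_k=\|\bar u_k-u_k\|_a$ and $y=P_kGu_k-u_k$. Then $y\perp W_k$, so $P_{W_{k+1}}y\in W_{k+1}\ominus W_k$. Also $\|y-P_{W_{k+1}}y\|_a\le\tau_k$, because $\check u_k-u_k\in W_{k+1}$. Hence $\|y\|_0\le\varepsilon_k\|y\|_a+C\tau_k$. From (\ref{res0}) and (\ref{res1}) in $V_k$,
\[
\|G\bar u_k-Gu_k\|_a\lesssim\varepsilon_kx_k+\tau_k .
\]
By (\ref{galerkin}), $\|Gu-G\bar u_j\|_a\lesssim\eta_a(V_j)\delta_j\le\tau_k$ for $j=k,k+1$. Applying (\ref{cea}) to $W_{k+1}\subset V_{k+1}$, we obtain
\[
x_{k+1}\lesssim\|\bar u_{k+1}-\widetilde u_{k+1}\|_a\le\|G\bar u_{k+1}-Gu_k\|_a+\tau_k\lesssim\varepsilon_kx_k+\tau_k .
\]
By (\ref{fan}), a product of $m$ consecutive $\varepsilon_k$ is at most $\overline\eta_m^{\,m}$. Iteration gives (\ref{two}).
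\end{proof}

The sum in (\ref{two}) is the one in \cite{Xie}, with $\overline\eta_m$ in place of $\eta_a(V_H)$. Its weights now decay faster than any geometric sequence, which removes the smallness condition.

\begin{corollary}
If $\sup_k\tau_k/\tau_{k+1}<\infty$, then for every $W_1$ and every $\gamma<1$, Algorithm \ref{A_two} gives
\[
\|\bar u_n-u_n\|_a+|\lambda-\lambda_n|+\|u-u_n\|_0=\mathcal O(\tau_n).
\]
\end{corollary}
\begin{proof}
If $\tau_k\le\vartheta\tau_{k+1}$ for all $k$, then $\tau_{n-m}\le\vartheta^m\tau_n$. The series $\sum_m(C\vartheta\overline\eta_m)^m$ converges, so (\ref{two}) bounds the first term. For the other two, use the Lipschitz continuity of $\Lambda$, and (\ref{galerkin}) with $X=V$, $Y=V_n$.
\end{proof}

For example, if $\mathcal A=I$, $\Omega$ is convex and the refinement is regular, one can take $\tau_k$ proportional to $h_k^2$.

\section{Sharpness of the estimates}\label{S_sharp}
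The first result shows that (\ref{main}) cannot be improved if only (\ref{solver}) is known about the solver.

\begin{proposition}
Let $\delta_k/\delta_{k+1}\to\theta>1$ and $(\dim V_k)/k\to\infty$. The corrections in Algorithm \ref{A_mg} can be chosen so that $\|u-u_n\|_a/\delta_n$ tends to the right-hand side of (\ref{main}) if $\gamma\theta<1$, and to infinity if $\gamma\theta\ge1$.
\end{proposition}
\begin{proof}
Since $\dim W_k=\mathcal O(k)$, for large $k$ there is $y\in V_{k+1}$ orthogonal to $W_k$ and $z_k$, with $\|y\|_a=\|z_k\|_a$. Take
\[
\widetilde u_{k+1}=u_k+(1-\gamma^2)z_k+\gamma\sqrt{1-\gamma^2}\,y .
\]
Then $\widehat u_{k+1}-\widetilde u_{k+1}$ has norm $\gamma\|z_k\|_a$, and it is orthogonal to $W_k$ and to $\widetilde u_{k+1}$. By Theorem \ref{T_main}, Step 2 is eventually inactive. From then on, $\operatorname{dist}(\widehat u_{k+1},W_{k+1})=\gamma\|z_k\|_a$. We also have $\pi_{k+1}^2=\delta_{k+1}^2+\operatorname{dist}(P_{k+1}u,W_{k+1})^2$. By (\ref{step1}), (\ref{step2}) and (\ref{key}), equality holds in (\ref{recursion}). Thus $x_k=\pi_k^2/\delta_k^2$ satisfies $x_{k+1}=1-\gamma^2+(\gamma^2\theta^2+o(1))x_k$, which gives both assertions.
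\end{proof}

The second result shows that no fixed coarse space gives the guarantee of Theorem \ref{T_conv}. By the \emph{scheme without memory} we mean the following: $u_1=\bar u_1$, and $u_{k+1}$ minimizes $E$ on $S\cap(V_H+\spn\{\widetilde u_{k+1}\})$, where $\widetilde u_{k+1}$ is a correction of $u_k$.

\begin{proposition}
Let $\Omega$ be convex, $\mathcal A=I$ and $h_k=\mathcal O(2^{-k})$. For every subspace $V_H\subset V_1$ there is a bounded potential $U\ge0$ with the following property. For $f=Us$ and every $\gamma\in(0,1)$, the corrections can be chosen so that the scheme without memory does not converge to $u$.
\end{proposition}
\begin{proof}
Let $D$ be a ball with $\overline D\subset\Omega$. Let $U=M$ on $D$ and $U=0$ elsewhere. A test function supported outside $D$ shows that $\lambda$ is bounded independently of $M$. Outside $\overline D$ we have $-\Delta u=\lambda u$ with $\lambda>0$ and $u>0$, so $u$ is not piecewise polynomial. Since $u\in H^2(\Omega)$, we get $0<\delta_k=\mathcal O(2^{-k})$. In particular, $\delta_{k+1}\le\frac34\delta_k$ for infinitely many $k$.

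Define a compact operator $T$ on $V$ by $a(Tv,w)=((\lambda-U)v,w)$. Then $Tu=u$. The form $b(v,w)=a(v-Tv,w)$ makes $V/\spn\{u\}$ a Hilbert space, on which $T$ is self-adjoint. Fix a subspace of $H_0^1(D)$ of dimension $\dim V_H+1$. For large $M$ we have $a(Tv,v)\le-2a(v,v)$ on it, and we fix such an $M$. Then $T$ has more than $\dim V_H$ eigenvalues in $(-\infty,-2]$, counted with multiplicity. So its compression to the $b$-orthogonal complement of $V_H$ has an eigenvalue $\varrho\le-2$. That is, there is $\psi\in V$ with
\[
b(\psi,\psi)=1,\qquad b(\psi,V_H)=0,\qquad T\psi-\varrho\psi\in V_H+\spn\{u\}.
\]
The functional $\ell(v)=b(v,\psi)$ vanishes on $V_H+\spn\{u\}$. Choose the corrections
\[
\widetilde u_{k+1}=\widehat u_{k+1}\pm\gamma\|z_k\|_aP_{k+1}\psi/\|\psi\|_a,
\]
with the sign that maximizes $|\ell(\widetilde u_{k+1})|$.

Suppose that $e_k=\|u-u_k\|_a\to0$. We have $\lambda_k-\lambda=b(u-u_k,u-u_k)=\mathcal O(e_k^2)$, and so $\|Gu_k-Tu_k\|_a=\mathcal O(e_k^2)$. For $v_H\in V_H$, the Galerkin equation gives $b(u_k,v_H)=(\lambda_k-\lambda)(u_k,v_H)$. Therefore
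\[
\ell(Tu_k)=b(u_k,T\psi)=\varrho\,\ell(u_k)+\mathcal O(e_k^2).
\]
Moreover, $\|(I-P_{k+1})Tu_k\|_a\le\delta_{k+1}+Ce_k\lesssim e_k$, and hence
\[
\ell((I-P_{k+1})Tu_k)=a\big((I-P_{k+1})Tu_k,(I-P_{k+1})(\psi-T\psi)\big)=o(e_k).
\]
Thus $\ell(\widehat u_{k+1})=\varrho\,\ell(u_k)+o(e_k)$.

Write $u_{k+1}=\alpha_k\widetilde u_{k+1}+v_H$. Both $u_{k+1}$ and $\widetilde u_{k+1}$ tend to $u\notin V_H$, so $\alpha_k\to1$. Also $\ell(P_{k+1}\psi)\to1$. By (\ref{res1}) and (\ref{direct}), $\|z_k\|_a\gtrsim e_k-(1+o(1))\delta_{k+1}$. Since $e_k\ge\delta_k$, there is $c>0$ such that for large $k$
\[
|\ell(u_{k+1})|\ge\tfrac32|\ell(u_k)|+c(\delta_k-\delta_{k+1})-o(\delta_k).
\]
Take a large $k$ with $\delta_{k+1}\le\frac34\delta_k$. Then $|\ell(u_{k+1})|\ge c\delta_k/8$. As $\delta_j\le\delta_k$ for $j>k$, induction gives $|\ell(u_j)|\ge c\delta_k/8$ for all $j>k$. This contradicts $\ell(u_j)\to\ell(u)=0$.
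\end{proof}

\section{Work estimate of the multigrid scheme with memory}\label{S_work}
Let $N_k=\dim V_k$. In this section the meshes come from regular refinement with index $\beta\ge2$, so that $N_k$ is comparable to $\beta^{dk}$. We count an integral over one cell as $\mathcal O(1)$ operations. Storing $k$ functions on level $k$ would cost $kN_k$, and a direct matrix assembly would cost $k^2N_k$. Both factors are avoided by leaving each function on the level where it was created.

\begin{theorem}\label{T_work}
Suppose that the linear solves on level $k$ cost $\mathcal O(N_k)$, and that each small eigenvalue problem is solved by at most $\varpi$ Newton or self-consistent iterations. Then $n$ levels of Algorithm \ref{A_mg} or \ref{A_two} need $\mathcal O((1+\varpi)N_n)$ operations and $\mathcal O(N_n)$ storage.
\end{theorem}
\begin{proof}
The space $W_k$ has a basis $\Phi_1\cup\dots\cup\Phi_k$ with $\Phi_j\subset V_j$, where $\Phi_j$ has at most four elements for $j\ge2$. Store $\Phi_j$ in the nodal basis of $V_j$. This takes $\mathcal O(\sum_{j\le k}N_j)=\mathcal O(N_k)$ storage. Let $R_j$ be the sparse prolongation matrix from $V_{j-1}$ to $V_j$. Three operations are needed.

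To express an element of $W_k$ in the nodal basis of $V_k$, start on level 1, and alternately prolong and add the contribution of the next $\Phi_j$. To evaluate a functional on the basis of $W_k$, assemble it on $V_k$ and restrict it level by level. Both operations cost $\mathcal O(N_k)$.

To assemble a form $a(v,w)$ or $(cv,w)$ on $W_k$, assemble its sparse matrix $M_k$ on $V_k$. Then compute the sparse matrices $M_{j-1}=R_j^TM_jR_j$ for $j=k,\dots,2$. For $\phi\in\Phi_j$, form $M_j\phi$ and restrict it to all levels $i\le j$. This gives the entries coupling $\phi$ with $\Phi_1,\dots,\Phi_j$ at cost $\mathcal O(N_j)$. By symmetry, the whole matrix costs $\mathcal O(N_k)$.

The same operations orthogonalize a new function against $W_{k-1}$. The dense linear algebra costs $\mathcal O(k^3)=\mathcal O(N_k)$. So level $k$ costs $\mathcal O((1+\varpi)N_k)$, and we sum over $k$.
\end{proof}

For Algorithm \ref{A_mg}, a fixed number of uniformly convergent multigrid cycles meets the hypothesis on the linear solves. For Algorithm \ref{A_two}, it is the stronger hypothesis also made in \cite{Xie}. Finally, we show that the growing dimension of $W_k$ does not force $\varpi$ to grow in Algorithm \ref{A_mg}.

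\begin{theorem}\label{T_newton}
Let $\delta_k/\delta_{k+1}\to\theta>1$ and $\gamma\theta<1$. Run Algorithm \ref{A_mg} up to a sufficiently large level $k_1$, and set $u'_{k_1}=u_{k_1}$. For $k\ge k_1$, enlarge $W_k$ by one correction of $u_k'$. Define $u'_{k+1}$ by one Newton step for the eigenvalue problem in $W_{k+1}$, started at $(\Lambda(u_k'),u_k')$ and followed by normalization. Then (\ref{main}) holds for $u_n'$. If a correction on level $k$ costs $\mathcal O(N_k)$, the levels after $k_1$ cost $\mathcal O(N_n)$ in total.
\end{theorem}
\begin{proof}
Let $u_k$ still denote the exact minimizer in the computed space $W_k$. Consider the Galerkin equations in $W_k$ together with the constraint $\|v\|_0^2=1$. Their Jacobian at $(\lambda_k,u_k)$ is a saddle point operator. By (\ref{coercive2}), its leading block is uniformly coercive on $\{w:(u_k,w)=0\}$. The constraint satisfies a uniform inf-sup condition because $u_k\in W_k$. The Jacobian is locally Lipschitz by Assumption A. Hence Newton's method converges quadratically, with radius and constant independent of $W_k$, for $k\ge k_0$.

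Choose $\gamma'>\gamma$ and $1<\theta_-<\theta<\theta_+$ with $\gamma'\theta_+<1$. Fix $k_0$ so large that $\theta_-\le\delta_k/\delta_{k+1}\le\theta_+$ for $k\ge k_0$. Apply Theorem \ref{T_quant} with $\Delta_k=\delta_k$, and recall Remark \ref{R_omit}. It gives $C_1$ such that $\|u-u_k\|_a\le C_1\delta_k$ for every continuation from level $k_0$ whose corrections satisfy (\ref{solver}) with $\gamma'$. Also, by (\ref{res1}) and (\ref{direct}), $\|z_k\|_a\gtrsim\delta_k-\|u-\bar u_{k+1}\|_a\ge c\delta_k$ for large $k$. These constants, and those below, do not depend on $k_1$.

We show by induction that $\|u_k'-u_k\|_a\le\delta_k^{3/2}$ for $k\ge k_1$. Suppose this holds up to level $k$. By the Lipschitz continuity of $G$, the computed correction satisfies
\[
\|\widehat u_{k+1}-\widetilde u_{k+1}\|_a\le\gamma\|z_k\|_a+C\delta_k^{3/2}\le(\gamma+C\delta_k^{1/2})\|z_k\|_a\le\gamma'\|z_k\|_a,
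\]
provided $k_1$ is large. So it is a correction of $u_k$ with $\gamma'$, and $\|u_k'-u_{k+1}\|_a\le C\delta_k$. The Newton step gives $\|u'_{k+1}-u_{k+1}\|_a\le C\delta_k^2\le\delta_{k+1}^{3/2}$, again for large $k_1$. This closes the induction.

The contraction numbers in the last display tend to $\gamma$. Hence (\ref{recursion}) and (\ref{main}) hold for $u_n$, and (\ref{main}) holds for $u_n'$ as well. The work bound follows from the proof of Theorem \ref{T_work} with $\varpi=1$.
\end{proof}

\section{Concluding remarks}
For ground states under Assumption A, the corrections from earlier levels can replace the coarse space of the multilevel correction method. Optimal order in the energy norm then needs only the condition $\gamma\theta<1$ of linear full multigrid. A coarse space can still be used, by taking $W_1=V_H$, and no condition on $H$ arises.

The independence of $f$ and of the spectral gap is asymptotic. The levels $k_0$ and $k_1$, and the constants in (\ref{quant}) and (\ref{two}), do depend on the problem. We give no a priori bound for $k_0$ or $k_1$, and the early levels assume exact minimization in the small spaces. The preasymptotic range may be long for strong nonlinearities, and we have not studied it numerically. Excited states and models without the convexity of Assumption A, such as Kohn--Sham models, are not covered.

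\end{document}
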